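# What Is a Local Step Worth? Tight Round Complexity for Arbitrary Client Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for local update methods are usually stated through a heterogeneity parameter of the client objectives. They promise no gain once that parameter is comparable to the smoothness constant, which can already happen for two Gaussians a unit apart. We instead fix the clients' data distributions, assume nothing about them, and take the worst case over smooth convex losses. For any fixed number of clients, any number $K$ of local gradient evaluations per round, and any accuracy $\varepsilon$, we determine the optimal number of communication rounds up to constant factors and an additive logarithm. The answer is an explicit functional of one curve, the hockey-stick divergence between the pooled and local distributions. Local steps yield an unbounded saving exactly when the pooled distribution is absolutely continuous with respect to some client's distribution. Under Dirichlet label skew with concentration $a$ and many classes, the round complexity is $K^{-a/(1+a)}\varepsilon^{-1/2}+\varepsilon^{-1/(2+a)}$.

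## 1 Introduction

Consider $M\ge2$ machines that jointly solve

$$\min_{x\in\mathbb R^d}\Big\{F(x):=\frac1M\sum_{m=1}^MF_m(x)\Big\},\qquad F_m(x):=\mathbb E_{z\sim\mathcal D_m}f(x;z),$$

using $R$ communication rounds and $K$ gradient evaluations per machine per round. How much communication does a larger $K$ save when the distributions $\mathcal D_m$ differ?

Current answers rest on *second-order heterogeneity* $\tau$, a bound on the Lipschitz constant of $\nabla F_m-\nabla F$, taken in mean square over $m$. Let the objectives be $H$-smooth, with a minimizer of norm at most $B$. Patel et al. [1] showed that Local SGD improves on mini-batch SGD when $\tau\lesssim H/\sqrt R$ and both the noise and the disagreement at the optimum are small. Drift correction and acceleration give error $(\tau+H/K^2)B^2/R^2$ [5], and the $\tau$ term is unavoidable over the class defined by $\tau$ [3].

These bounds show no benefit from local steps when $\tau\cong H$. Yet two distributions at constant total variation distance always admit a loss with $\tau\cong H$. Thus $\tau$ does not distinguish overlapping Gaussians from clients with disjoint data.

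Patel et al. ask when local updates help under realistic heterogeneity, and they suggest looking for variants of $\tau$ that are insensitive to worst-case curvature. We take up this direction at the level of the data:

> Given arbitrary $\mathcal D_1,\dots,\mathcal D_M$, what is the optimal trade-off between $K$ and $R$ over all smooth convex losses?

### 1.1 Our Contributions

We answer this question for every tuple of distributions and every $K$, with constants depending only on $M$ (Theorem 1). The complexity has two terms. The first says that $K$ local steps replace $H$ by an effective smoothness constant $\psi_KH$. The second is a floor that no amount of local work removes. Both are computed from one divergence profile, and both exhibit a continuum of exponents (Table 1).

The upper bound comes from a momentum method in which one client's objective acts as friction. It handles a smooth part and a relatively smooth part of $F$ at *additive* cost, although it can only query their sum.

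The lower bound uses two constructions, each realized by a loss on the *given* distributions. One delays information and the other masks it. Both apply to all randomized algorithms. We also show that the floor persists for fresh-sample stochastic gradients (Theorem 5).

### 1.2 Related work

Woodworth et al. [2] determined the homogeneous min-max rate up to logarithms. Methods that exploit small $\tau$ include DANE [4], gradient sliding [5], S-DANE [6], and SCAFFOLD [7].

The closest line of work is statistical preconditioning. If the density of the pooled distribution with respect to one client's is bounded, then $F$ is smooth relative to that client's objective, and exact local solves converge linearly [8, 9]. Serial Bregman methods cannot be accelerated in general [10, 11]. These works do not treat unbounded density ratios or the optimal dependence on $K$.

Our algorithm borrows heavy-ball DANE [12], Hessian-driven damping [13], optimistic gradients [14], and relative-error subproblems [15, 5]. Additive rates for composite problems with separate oracles appear in [16]. Our lower bounds build on alternating chains [3] and random hidden directions [19, 20].

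## 2 Setting and Preliminaries

**Notation.** The symbols $\lesssim$ and $\cong$ hide universal constants, and a subscript indicates further dependence. Let $\bar{\mathcal D}=\frac1M\sum_m\mathcal D_m$ and $\rho_m=d\mathcal D_m/d\bar{\mathcal D}$.

### 2.1 Regularity Assumptions and the Algorithm Class

**Assumption 1.** The loss is measurable, and $f(\cdot;z)$ is convex and $H$-smooth for every $z$. Both $f(0;\cdot)$ and $\nabla f(0;\cdot)$ are $\bar{\mathcal D}$-integrable. The objective $F$ has a minimizer $x^\star$ with $\|x^\star\|\le B$.

In each round, machine $m$ makes $K$ adaptive queries to the oracle $x\mapsto(F_m(x),\nabla F_m(x))$. The machines then share everything they have seen. Algorithms may be randomized and may know $H$, $B$, and the distributions.

Let $R^\star_K(\varepsilon)$ be the fewest rounds in which some algorithm guarantees $\mathbb EF(\hat x)-F(x^\star)\le\varepsilon HB^2$, in every dimension and for every loss satisfying Assumption 1.

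Machines cannot inspect and reweight individual samples. Some restriction of this kind is needed, since a machine with $\rho_m>0$ everywhere could otherwise evaluate $F$ by importance weighting.

### 2.2 From One Heterogeneity Parameter to a Profile

**Definition.** For $\gamma\ge1$, the *heterogeneity profile* is

$$\Psi(\gamma):=\min_m\Psi_m(\gamma),\qquad \Psi_m(\gamma):=\int(1-\gamma\rho_m)_+\,d\bar{\mathcal D}.$$

Here $\Psi_m$ is the hockey-stick divergence [21]. It is the pooled mass left uncovered after machine $m$'s distribution is magnified $\gamma$ times. Define

$$\gamma_K:=\min\{\gamma\ge1:\Psi(\gamma)\le\gamma/K^2\},\qquad \psi_K:=\gamma_K/K^2,$$

$$r(u):=\min\{\gamma\ge1:\Psi(\gamma)\le\gamma^2u\},\qquad I(\varepsilon):=\int_\varepsilon^1r(u)\frac{du}{u}.$$

Up to a factor of two, $\psi_K=\min_{\gamma\ge1}\{\Psi(\gamma)+\gamma/K^2\}$.

**Theorem 1 (Main result).** There are universal constants $c,C>0$ such that, for all distributions $\mathcal D_1,\dots,\mathcal D_M$, all $K\ge1$, and all $\varepsilon\in(0,1/8]$,

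$$\frac cM\Big(\sqrt{\frac{\psi_K}{\varepsilon}}+I(\varepsilon)\Big)-\log\frac1\varepsilon\;\le\;R^\star_K(\varepsilon)\;\le\;C\Big(\sqrt{\frac{\psi_K}{\varepsilon}}+M\,I(\varepsilon)\Big).$$

**Corollary 2.** For fixed distributions and $K$, and all large $R$, the min-max error is $\cong_M\psi_KHB^2/R^2$. Moreover, $\psi_K\to0$ as $K\to\infty$ if and only if $\bar{\mathcal D}\ll\mathcal D_m$ for some $m$.

| Data on two machines | $\Psi(\gamma)$ | $\psi_K$ | $I(\varepsilon)$ |
|---|---|---|---|
| Identical except for a private fraction $p$ | $p/2$ | $p+K^{-2}$ | $\sqrt{p/\varepsilon}+\log\frac1\varepsilon$ |
| Disjoint except for a shuffled fraction $s$ [23] | $\frac12(1-s\gamma)_+$ | $(1+sK^2)^{-1}$ | $\frac1s\log(1+s/\sqrt\varepsilon)$ |
| Dirichlet($a$) label skew [22], many classes | $\gamma^{-a}$ | $K^{-2a/(1+a)}$ | $\varepsilon^{-1/(2+a)}$ |
| Unit Gaussians with means $\Delta$ apart | $e^{-(1+o(1))\log^2\gamma/(2\Delta^2)}$ | $K^{-2+o(1)}$ | $e^{(1+o(1))\Delta\sqrt{2\log(1/\varepsilon)}}$ |

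*Table 1. Instances of Theorem 1, up to constants (which depend on $a$ in the third row). See Appendix E.*

**Remark 1 ($\tau$ is one point of the profile).** For $M=2$, $F_m-F$ is a difference of two convex $H\Psi(1)$-smooth functions. Hence $\tau\le H\Psi(1)$, with equality for $f=\frac H2\mathbf 1\{\rho_1(z)<1\}\|x\|^2$. The known rate $(\tau+H/K^2)B^2/R^2$ thus corresponds to $\gamma=1$. For fixed $s<1$, $a$, and $\Delta$, it gives order $\varepsilon^{-1/2}$ rounds in the last three rows, however large $K$ is.

**Remark 2 (Clusters).** If the machines form $J$ equal-size groups with a common distribution within each group, both proofs apply with $J$ in place of $M$.

## 3 An Optimal Algorithm for Every Profile

**Step 1: Splitting the objective.** Fix $\gamma$ and a *leader* $m$ with $\Psi_m(\gamma)=\Psi(\gamma)$. Write

$$F=G+U_0,\qquad G=\int\min\{1,\gamma\rho_m\}f\,d\bar{\mathcal D},\qquad U_0=\int(1-\gamma\rho_m)_+f\,d\bar{\mathcal D}.\tag{1}$$

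Both $G$ and $\gamma F_m-G$ are convex, and $U_0$ is convex and $H\Psi(\gamma)$-smooth. No machine can evaluate $G$ or $U_0$, so the split is used only in the analysis.

**Step 2: Using the leader's objective as friction.** The part $U_0$ calls for momentum, while $G$ may have large and abruptly changing curvature. Wherever $G$ is curved, so is $F_m$. We therefore damp the momentum with the Bregman divergence of $F_m$. Given $\mu>0$ and a time scale $n\ge\gamma$, put

$$\Lambda=16n^2\mu,\qquad \omega=3\gamma F_m+4n\mu\|\cdot\|^2,\qquad N=\lceil192n+48\gamma M\rceil,$$

and write $D_\omega$ for the Bregman divergence of $\omega$.

> **Algorithm 1 (one phase).** Start from $x_0$, with $p_{-1}=0$ and $g_{-1}=g_0$. For $k=0,\dots,N-1$:
>
> 1. The machines compute $g_k=\nabla F(x_k)+\mu x_k$.
> 2. The leader takes local steps on
> $$\varphi_k(x)=\langle2g_k-g_{k-1},x\rangle+D_\omega(x,x_k)+\tfrac\Lambda2\|x-x_k-p_{k-1}\|^2$$
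> to find $x_{k+1}$ with $\|\nabla\varphi_k(x_{k+1})\|\le\frac\Lambda2\|x_{k+1}-x_k-p_{k-1}\|$.
> 3. It sets $p_k=x_{k+1}-x_k-\nabla\varphi_k(x_{k+1})/\Lambda$.
>
> Return a uniformly random element of $x_0,\dots,x_{N-1}$.

**Step 3: One extrapolation with two roles.** On $U_0$, the combination $2g_k-g_{k-1}$ acts as Nesterov's gradient correction. On $G$, it is an optimistic step whose error is absorbed by the friction. The error term is linear in the objective, so the two estimates can be added (Lemma B.1).

**Step 4: Moving along the profile.** We decrease $\mu$ geometrically and choose $\gamma$ anew in each phase. Summing the phase lengths gives the following bound.

**Theorem 3 (Informal version of Theorem B.2).** Restarting Algorithm 1 reaches accuracy $\varepsilon$ in $O(\sqrt{\psi_K/\varepsilon}+MI(\varepsilon))$ rounds.

## 4 Two Lower Bounds and the Tightness of the Result

**Theorem 4 (Informal version of Theorems C.2 and C.5).** For any distributions, every algorithm needs $\Omega(\sqrt{\psi_K/\varepsilon}/M)-1$ rounds, and also $\Omega(I(\varepsilon)/M)-\log(1/\varepsilon)$ rounds.

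Classical lower bounds divide the links of a chain among the machines, so that each machine stops at a link it lacks. With overlapping data, a link placed on samples that machine $m$ rarely sees still appears in $F_m$, and any nonzero weight reveals it. The link must therefore be cancelled exactly while every sample loss stays convex. We do this in two ways.

**Delaying a link.** All machines share a long path, and the links are shortcuts across order $K$ of its edges. By a Poincaré inequality, the path can absorb a negative shortcut of weight about $K^{-2}$. This is enough to cancel, on machine $m$, a shortcut of pooled weight about $\gamma_K/K^2$. That machine must then walk along the path, which takes a full round.

**Masking a link.** We construct a function that dominates a link in the sense of convexity but is rotation invariant unless *both* hidden endpoints are known. Substituting it for the link on machine $m$ stops that machine for any $K$. If the machine sees the link at relative rate $1/\gamma$, the mask dissipates only an $O(1/\gamma)$ fraction of the force along the chain. About $\gamma$ links therefore fit into each accuracy scale, and concatenating the scales gives $I(\varepsilon)$.

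## 5 Fresh-Sample Stochastic Gradients

In the model of [1], a query returns the gradient at one fresh sample, with variance at most $\sigma^2$. Such gradients could reveal more than their mean does. To allow for noise, append to each sample an independent uniform variable on $[0,1]$. This leaves $\Psi$ unchanged.

**Theorem 5.** Fix the distributions, $H$, $B$, and $\varepsilon\le1/8$, and use the fresh-sample oracle.

1. Accuracy $\varepsilon$ is attainable in $O(MI(\varepsilon))$ rounds with $K\le C'(1+\sigma^2)$, where $C'$ does not depend on $\sigma$ or $d$.
2. Suppose $R<I(\varepsilon)/(528M)-\log_4(1/\varepsilon)$ and $K=O(\sigma^{4-\delta})$ for some $\delta>0$. Then for all large $\sigma$, no algorithm guarantees accuracy $\varepsilon$.

Thus $I(\varepsilon)$ is also the communication floor for methods whose sample budget is linear in the variance. We do not optimize $C'$, and the value given by our proof is large.

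## 6 Discussion

The value of local computation is governed by the lower tail of the density ratio. Data that a client sees rarely can still be exploited with enough local steps, whereas data it never sees cannot.

Several questions remain. First, our bounds differ by a factor of up to $M^2$, and some polynomial factor is unavoidable for any formula based on $\Psi$ alone. To see this, let $M$ be even and let $\mathcal D_m$ be uniform on the half-size subsets of $\{1,\dots,M\}$ that contain $m$. Then $\Psi\equiv1/2$, as for two disjoint clusters. However, the functions $\rho_m-1$ have a Gram matrix of norm at most $2$, so $\tau\le H\sqrt{2/M}$. By [6], $O(1+M^{-1/4}\varepsilon^{-1/2})$ rounds then suffice for large $K$. A formula that is sharp in $M$ must account for such averaging.

Second, the additive logarithm leaves open the regime where $O(\log(1/\varepsilon))$ rounds suffice. Third, we have not determined the joint dependence on $K$ and $\sigma$.

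---

# Appendix

Auxiliary notation is local to each proof.

## A Additional Notation and Useful Facts

Let $D_\phi(x,y)=\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle$. We use the three-point identity

$$\langle\nabla\phi(y)-\nabla\phi(y'),y-x\rangle=D_\phi(x,y)-D_\phi(x,y')+D_\phi(y,y').\tag{2}$$

For convex $\beta$-smooth $\phi$, we have $D_\phi(x,y)\ge\|\nabla\phi(x)-\nabla\phi(y)\|^2/(2\beta)$. For a function with Lipschitz gradient, almost-everywhere Hessian bounds imply the corresponding convexity and smoothness bounds, by mollification.

**Lemma A.1.**

- (a) If $\gamma_K>1$ then $\Psi(\gamma_K)=\psi_K$. If $r(u)>1$ then $\Psi(r(u))=r(u)^2u$.
- (b) The function $r$ is nonincreasing, $r(1)=1$, and $r(u/t)\le\sqrt t\,r(u)$ for $t\ge1$.
- (c) We have $\psi_K\le1$ and $\psi_K\le\Psi(\gamma)+\gamma/K^2$ for all $\gamma\ge1$. Also $r(u)\le\max\{\gamma_K,\sqrt{\psi_K/u}\}$.
- (d) For every $m$, the set $S=\{\gamma\rho_m<1\}$ satisfies $\bar{\mathcal D}(S)-\gamma\mathcal D_m(S)\ge\Psi(\gamma)$.

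*Proof.* The function $\Psi$ is continuous, nonincreasing, and at most $1$. Continuity gives (a). The upper bounds on $r$, and the bound $\gamma_K\le K^2$, follow by substituting the claimed value into the defining inequality. If $\gamma\ge\gamma_K$ then $\psi_K\le\gamma/K^2$, and otherwise $\psi_K=\Psi(\gamma_K)\le\Psi(\gamma)$. In (d), the left side equals $\Psi_m(\gamma)$. ∎

**Lemma A.2 ([17, 18]).** Let $\varphi$ be convex and $L$-smooth with minimizer $x^\circ$. Starting from $x'$, run $t$ steps of Nesterov's method followed by $t$ steps of OGM-G. The result $x$ satisfies $\|\nabla\varphi(x)\|\le3L\|x'-x^\circ\|/t^2$. Both methods form linear combinations whose coefficients depend only on $L$ and $t$.

## B Proof of the Upper Bound

Define

$$P_\mu(x)=\langle\nabla F(x),x-x^\star\rangle+\mu\|x-x^\star\|^2\ \ge\ F(x)-F(x^\star).$$

**Lemma B.1 (One phase).** Suppose $n\ge\gamma\ge1$ and $H\max\{\Psi(\gamma),\gamma/K^2\}\le n^2\mu$. Then Algorithm 1 takes at most $12N$ rounds, and its output satisfies

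$$\mathbb EP_\mu(\hat x)\le\tfrac18P_\mu(x_0)+6\mu B^2.$$

*Proof.* **Cost.** The function $\varphi_k$ is $\Lambda$-strongly convex. Its smoothness constant is at most $3\gamma H+8n\mu+\Lambda\le2K^2\Lambda$. Apply Lemma A.2 from $x'=x_k+p_{k-1}$ with $t=5K$. Then

$$\|\nabla\varphi_k(x)\|\le\tfrac\Lambda3\|x'-x^\circ\|\le\tfrac\Lambda3\|x'-x\|+\tfrac13\|\nabla\varphi_k(x)\|,$$

which implies the stopping rule. The leader needs $10K+1$ evaluations, hence at most 11 rounds. Computing $g_k$ takes one more.

**The basic identity.** Put $\Phi=F+\frac\mu2\|\cdot-x^\star\|^2$. It is minimized at $x^\star$, and

$$P_\mu(x)=\langle\nabla\Phi(x),x-x^\star\rangle=\Phi(x)-\Phi(x^\star)+D_\Phi(x^\star,x).$$

By (1), $\Phi=G+U$, where $U$ is convex and $\beta$-smooth with $\beta=2n^2\mu=\Lambda/8$. Write

$$y_k=x_k-x^\star,\quad d_k=x_{k+1}-x_k,\quad s_k=\|d_k-p_{k-1}\|,\quad \Delta_k=\nabla\Phi(x_k)-\nabla\Phi(x_{k-1}),$$

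with $\Delta_0=0$. Steps 2 and 3 of the algorithm give $\|d_k-p_k\|\le s_k/2$ and

$$\Lambda(p_k-p_{k-1})+[\nabla\omega(x_{k+1})-\nabla\omega(x_k)]+[\nabla\Phi(x_k)+\Delta_k]=-\mu x^\star.\tag{3}$$

Let $b=12n$ and $\nu=8n\mu$. Then $\omega$ is $\nu$-strongly convex and $b\nu=6\Lambda$. Take the inner product of (3) with $y_k+bd_k$ and sum over $0\le k<N$. Call the three resulting sums on the left $T_1,T_2,T_3$.

**Inertia.** Summation by parts gives

$$\sum\langle p_k-p_{k-1},y_k\rangle=\langle p_{N-1},y_N\rangle-\sum\langle p_k,d_k\rangle.$$

We also have $\langle p_k,d_k\rangle\le2\|d_k\|^2+s_k^2/16$ and

$$2\langle p_k-p_{k-1},d_k\rangle=\|p_k\|^2-\|p_{k-1}\|^2+s_k^2-\|d_k-p_k\|^2.$$

Therefore

$$T_1\ge\Lambda\langle p_{N-1},y_N\rangle+\tfrac{b\Lambda}2\|p_{N-1}\|^2-2\Lambda\sum\|d_k\|^2+\Lambda\big(\tfrac{3b}8-\tfrac1{16}\big)\sum s_k^2.$$

**Friction.** Write $y_k+bd_k=y_{k+1}+(b-1)d_k$. By (2), the $k$th summand of $T_2$ is at least

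$$D_\omega(x^\star,x_{k+1})-D_\omega(x^\star,x_k)+bD_\omega(x_{k+1},x_k).$$

Since $\gamma D_{F_m}\ge D_G$,

$$T_2\ge\tfrac\nu2\|y_N\|^2-D_\omega(x^\star,x_0)+3b\sum D_G(x_{k+1},x_k)+3\Lambda\sum\|d_k\|^2.$$

**Gradients.** By (2), $\sum\langle\Delta_k,y_k\rangle\ge-D_\Phi(x^\star,x_0)$. Also,

$$\langle\nabla\Phi(x_k),d_k\rangle=\Phi(x_{k+1})-\Phi(x_k)-D_\Phi(x_{k+1},x_k).$$

Hence

$$T_3\ge\sum P_\mu(x_k)-b[\Phi(x_0)-\Phi(x^\star)]-D_\Phi(x^\star,x_0)+b\,\mathcal E(\Phi),$$

where

$$\mathcal E(\phi)=\sum_{k=1}^{N-1}\langle\nabla\phi(x_k)-\nabla\phi(x_{k-1}),d_k\rangle-\sum_{k=0}^{N-1}D_\phi(x_{k+1},x_k).$$

This is linear in $\phi$, so we bound it separately for $G$ and $U$.

For $G$, identity (2) bounds the $k$th inner product below by $-D_G(x_{k+1},x_k)-D_G(x_k,x_{k-1})$. Thus

$$\mathcal E(G)\ge-3\sum D_G(x_{k+1},x_k).$$

For $U$, let $\delta_k=\nabla U(x_k)-\nabla U(x_{k-1})$. Then $\langle\delta_k,d_{k-1}\rangle\ge D_U(x_k,x_{k-1})+\|\delta_k\|^2/(2\beta)$. Young's inequality gives

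$$\langle\delta_k,d_k\rangle\ge D_U(x_k,x_{k-1})-\tfrac\beta2\|d_k-d_{k-1}\|^2.$$

The divergences telescope. Using $\|d_k-d_{k-1}\|\le s_k+s_{k-1}/2$ and $\|d_{N-1}\|\le\|p_{N-1}\|+s_{N-1}/2$, we get

$$\mathcal E(U)\ge-\tfrac\beta2\|d_{N-1}\|^2-\tfrac{9\beta}8\sum s_k^2\ge-\tfrac\Lambda8\|p_{N-1}\|^2-\tfrac\Lambda4\sum s_k^2.$$

**Combining the bounds.** The $D_G$ terms cancel, and $\sum s_k^2$ has a nonnegative coefficient. The boundary terms are

$$\tfrac{3b\Lambda}8\|p_{N-1}\|^2+\Lambda\langle p_{N-1},y_N\rangle+\tfrac\nu2\|y_N\|^2,$$

which is nonnegative because $b\nu\ge4\Lambda/3$. Since $D_{F_m}\le MD_F$, we have $D_\omega\le(3\gamma M+8n)D_\Phi$. Consequently

$$T_1+T_2+T_3\ge\sum P_\mu(x_k)+\Lambda\sum\|d_k\|^2-(12n+3\gamma M)P_\mu(x_0).$$

For each $k$, the right side of (3) contributes at most

$$\mu B(\|y_k\|+b\|d_k\|)\le\tfrac12P_\mu(x_k)+\Lambda\|d_k\|^2+3\mu B^2.$$

Hence $\frac1N\sum P_\mu(x_k)\le\frac{24n+6\gamma M}{N}P_\mu(x_0)+6\mu B^2$, and the choice of $N$ finishes the proof. ∎

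**Theorem B.2 (Full statement of Theorem 3).** Let $\varepsilon\le1/8$. Starting from $0$, run phases $j=1,\dots,J=\lceil\log_4(12/\varepsilon)\rceil$, each from the previous output, with

$$u=4^{-j},\qquad\mu=uH,\qquad\gamma=\min\{r(u),\gamma_K\},\qquad n=\max\{r(u),\sqrt{\psi_K/u}\}.$$

The result has expected error at most $\varepsilon HB^2$, and the number of rounds is $\lesssim\sqrt{\psi_K/\varepsilon}+MI(\varepsilon)$.

*Proof.* Either value of $\gamma$ satisfies $\Psi(\gamma)\le n^2u$, and $\gamma/K^2\le\psi_K\le n^2u$. So Lemma B.1 applies.

Let $\mu_j=4^{-j}H$. We have $P_H(0)\le2HB^2$, and $P_\mu$ is increasing in $\mu$. Induction gives $\mathbb EP_{\mu_j}\le12\mu_jB^2$ after phase $j$, since $48/8+6=12$. This proves the error bound.

The number of rounds is $\lesssim\sum_{j\le J}\big(2^j\sqrt{\psi_K}+Mr(4^{-j})\big)$. Here $4^{-J}\ge\varepsilon/48$, and Lemma A.1(b) gives $\sum_jr(4^{-j})\lesssim I(\varepsilon/48)\lesssim I(\varepsilon)$. ∎

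## C Proofs of the Lower Bounds

### C.1 Hidden Directions

Write $x=(x^{(0)},\dots,x^{(T)})$ with blocks in $\mathbb R^{d_0}$. Let $v_i$ be independent uniform unit vectors, with $v_i$ supported on block $i$. For $1\le i\le T$ put

$$y_i=(x^{(i-1)},x^{(i)}),\qquad w_i=(v_{i-1}+v_i)/\sqrt2.$$

Given $c\in(0,1/2]$, call $x$ *$i$-blind* if $|\langle v_j,x\rangle|\le c\|x^{(j)}\|$ for all $j>i$. In that case $\langle w,x\rangle\le c\|x\|$ for every unit vector $w$ in the span of $\{v_j\}_{j>i}$.

The next lemma is a version of the standard argument of [19, 20].

**Lemma C.1.** Fix $i_0\ge0$. Suppose that for each $m$ and $i\ge i_0$ there is an index $\pi_m(i)\ge i$ with the following property: at $i$-blind points, machine $m$'s oracle agrees with a fixed function of $x$ and $v_0,\dots,v_{\pi_m(i)}$. Let $i_t=\max_m\pi_m^{K}(i_{t-1})$, where the power denotes iteration. If $d_0\ge2c^{-2}\log(8T(MKR+1))$, then the output of any $R$-round algorithm is $i_R$-blind with probability at least $3/4$.

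*Proof.* Simulate the algorithm, answering machine $m$'s $k$th query in round $t$ by the function associated with $i=\pi_m^{k-1}(i_{t-1})$. By induction, this query depends only on the algorithm's seed and $v_0,\dots,v_i$. By concentration on the sphere, it fails to be $i$-blind with probability at most $2Te^{-d_0c^2/2}$. The same holds for the output with $i=i_R$. With probability at least $3/4$ no failure occurs, and then the simulated and real runs coincide. ∎

The error bounds below are averages over the $v_i$, so for each algorithm they hold for some fixed choice of these vectors.

### C.2 The Delayed Chain

**Theorem C.2.** For any distributions, any $K$ and $R$, and any algorithm, some loss satisfying Assumption 1 gives

$$\mathbb EF(\hat x)-F(x^\star)\ge2^{-16}\frac{\psi_KHB^2}{(MR+1)^2}.$$

*Proof.* Write $\psi=\psi_K$ and set

$$L=MR+1,\quad T=(2L+1)K-1,\quad\delta=\frac{\psi}{768L^2},\quad c=\frac\delta{12T},\quad s^2=\frac{B^2}{4(2L+1)}.$$

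**Path and shortcuts.** For $0\le l\le L$ define

$$A_l=\{2lK,\dots,2lK+K-1\},\qquad a_l=K^{-1/2}\sum_{j\in A_l}v_j,$$

and for $l\ge1$ let $\phi_l=(a_{l-1}-a_l)/\sqrt2$. With $\xi_j=\langle v_j,x\rangle$, let

$$Q(x)=\tfrac12\sum_{j=1}^T\big(\|y_j\|^2-\langle w_j,x\rangle^2\big)\ge\tfrac14\sum_{j=1}^T(\xi_{j-1}-\xi_j)^2.$$

Two applications of Cauchy–Schwarz give

$$\langle\phi_l,x\rangle^2\le\tfrac12\sum_{j\in A_{l-1}}(\xi_j-\xi_{j+2K})^2\le K\sum_{j\in A_{l-1}}\sum_{t=j+1}^{j+2K}(\xi_{t-1}-\xi_t)^2.$$

Each $t$ occurs for at most $K$ pairs $(l,j)$. Therefore

$$Q(x)\ge\frac1{4K^2}\sum_l\langle\phi_l,x\rangle^2.\tag{4}$$

**Shortcut weights.** Let $m_l\equiv l\pmod M$. If $\gamma_K<2$, put $\beta_l\equiv0$. Otherwise take $S$ from Lemma A.1(d) for $m_l$ and $\gamma_K$. Write $p=\bar{\mathcal D}(S)$ and $q=\mathcal D_{m_l}(S)$, and put

$$\beta_l(z)=\frac\psi4\cdot\frac{\mathbf 1_S(z)-q}{p-q}.$$

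This has mean $0$ under $\mathcal D_{m_l}$ and mean $\psi/4$ under $\bar{\mathcal D}$. Since $p-q\ge\psi$ and $p-q\ge\gamma_Kq/2$, we have $-1/(2K^2)\le\beta_l\le1/4$.

**The loss.** For a unit vector $w$, let $\theta_w(x)=\frac12(\langle w,x\rangle-c\|x\|)_+^2$. Its gradient is Lipschitz. Where $\theta_w>0$, writing $e=x/\|x\|$, its Hessian is

$$(w-ce)(w-ce)^\top-c(\langle w,e\rangle-c)(\mathrm{Id}-ee^\top).$$

It follows that

$$-c\,\mathrm{Id}\preceq\nabla^2\theta_w\preceq ww^\top+3c\,\mathrm{Id}\ \text{ a.e.},\qquad 0\le\tfrac12\langle w,x\rangle_+^2-\theta_w(x)\le c\|x\|^2.\tag{5}$$

Define

$$f(x;z)=\frac H8\Big[\sum_{j=1}^T\big(\tfrac12\|y_j\|^2-\theta_{w_j}(x)\big)+\sum_{l=1}^L\beta_l(z)\theta_{\phi_l}(x)+\tfrac\psi8\big(s-\langle a_0,x\rangle\big)^2+\tfrac\delta2\|x\|^2\Big].$$

By (4) and (5), the Hessian of the bracket is at least $(\delta-6cT)\mathrm{Id}\succeq0$. Since $\sum_l\phi_l\phi_l^\top\preceq2\,\mathrm{Id}$, it is at most $(\frac{17}4+\delta+4cT)\mathrm{Id}\preceq8\,\mathrm{Id}$. So every sample loss is convex and $H$-smooth.

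**Objective values.** Let $\eta_l=\langle a_l,x\rangle$. The first sum in the loss is at least $Q(x)$. Using (4) when $\gamma_K<2$, and the mean of $\beta_l$ together with (5) otherwise,

$$\frac8HF(x)\ge\frac\psi8\Big[(s-\eta_0)^2+\frac12\sum_l(\eta_{l-1}-\eta_l)_+^2\Big]+\frac\delta4\|x\|^2\ge\frac{\psi(s-\eta_L)_+^2}{16(L+1)}+\frac\delta4\|x\|^2.\tag{6}$$

The point $x^\circ=sK^{-1/2}\sum_jv_j$ has norm $B/2$. By (5),

$$\tfrac8HF(x^\circ)\le(cT+\delta/2)\|x^\circ\|^2\le\delta B^2/4.$$

Comparing with (6), $F$ has a minimizer of norm at most $B$.

**Progress.** Let $e_l=\max A_l$ and $i_0=e_0$. Given $i\ge i_0$, let $l$ be the least index with $i<\min A_l$, and put $\pi_m(i)=T$ if there is none. At an $i$-blind point, the terms $\theta_{w_j}$ with $j\ge i+2$ and $\theta_{\phi_{l'}}$ with $l'>l$ vanish together with their gradients. So we may take $\pi_m(i)=e_l$. If $m=m_l$, shortcut $l$ is absent from $F_m$, and we take $\pi_m(i)=\max\{i+1,e_{l-1}\}$ instead.

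Suppose $i_{t-1}\le e_{(t-1)M}$. For a machine $m$, choose $l\in\{(t-1)M+1,\dots,tM\}$ with $m_l=m$. Then $\pi_m(i)\le\max\{i+1,e_{l-1}\}$ whenever $i<\min A_l=e_{l-1}+K+1$. Thus $\pi_m^K(i_{t-1})\le e_{l-1}+K$, and so $i_t\le e_{tM}$.

By Lemma C.1, the output satisfies $\eta_L\le c\|\hat x\|$ with probability at least $3/4$. On this event, either $\eta_L\le s/2$, or $\|\hat x\|>s/(2c)$ and then $\frac\delta4\|\hat x\|^2\ge s^2$. In both cases (6) gives

$$\frac8HF(\hat x)\ge\frac{\psi s^2}{64(L+1)}\ge\frac{\psi B^2}{1536L^2}.$$

Subtracting $\frac8HF(x^\star)\le\psi B^2/(3072L^2)$ and taking expectations proves the theorem. ∎

### C.3 The Masked Chain

For a compact convex set $C$, let $\chi_C(y)=\max_{p\in C}\{\langle p,y\rangle-\frac12\|p\|^2\}$. This function is convex and 1-smooth, and its gradient is the projection $\Pi_C$. For a unit vector $w$ define

$$C_w=\{p:\|p\|\le1,\ \langle w,p\rangle\le c\},\qquad C'_w=\{p:\|p\|\le2,\ \langle w,p\rangle\le\sqrt3\}.$$

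**Lemma C.3 (Link and mask).** The function $\chi_{C'_w}-\chi_{C_w}$ is convex. If $\langle w,y\rangle\le c\|y\|$, the value and gradient of $\chi_{C_w}$ at $y$ equal those for the unit ball. If $\langle w,y\rangle\le\frac{\sqrt3}2\|y\|$, the value and gradient of $\chi_{C'_w}$ equal those for the ball of radius 2.

*Proof.* Both sets have the form $\{\|p\|\le A,\ \langle w,p\rangle\le bA\}$. If $\langle w,y\rangle\le b\|y\|$, the projection of $y$ onto the ball already lies in the set. This proves the last two claims.

Write $y=tw+y^\perp$ and $\varrho=A\sqrt{1-b^2}$. Let $P_y$, $P_w$, $P_{w,y}$ project onto the orthogonal complements of the indicated vectors. Up to a null set, there are four regions.

| Region | Condition | Projection | Jacobian |
|---|---|---|---|
| interior | $y$ in the set | $y$ | $\mathrm{Id}$ |
| face | $t>bA,\ \lVert y^\perp\rVert<\varrho$ | $bAw+y^\perp$ | $P_w$ |
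| rim | $t>b\lVert y\rVert,\ \lVert y^\perp\rVert>\varrho$ | $bAw+\varrho y^\perp/\lVert y^\perp\rVert$ | $\varrho P_{w,y}/\lVert y^\perp\rVert$ |
| sphere | $t<b\lVert y\rVert,\ \lVert y\rVert>A$ | $Ay/\lVert y\rVert$ | $AP_y/\lVert y\rVert$ |

Here $\varrho=\sqrt{1-c^2}$ for $C_w$ and $\varrho=1$ for $C'_w$. Let $J$ and $J'$ be the two Jacobians. We check $J\preceq J'$ in each region of $C'_w$.

- In its interior, $J'=\mathrm{Id}$.
- In its face region, $y$ is in the face or rim region of $C_w$, so $J\preceq P_w=J'$.
- In its rim region, $y$ is in the rim region of $C_w$, so $J=\sqrt{1-c^2}\,J'$.
- In its sphere region, $J=J'/2$ if $t<c\|y\|$. If $t>c\|y\|$, then $\|y^\perp\|>\|y\|/2>1$. So $y$ is in the rim region of $C_w$, and $J\preceq2P_{w,y}/\|y\|\preceq J'$. ∎

**Lemma C.4.** Let $T=MR$ with $R\ge1$, and let $m_i\equiv i\pmod M$. Let $S_1,\dots,S_T$ be sets with $p_i=\bar{\mathcal D}(S_i)>0$ and $\alpha_i=\mathcal D_{m_i}(S_i)/p_i\le1/8$. Put

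$$W=\sum_{i=1}^Tp_i^{-1}\exp\Big(6\sum_{l\ge i}\alpha_l\Big).$$

For every $K$ there is a random loss satisfying Assumption 1 on which every $R$-round algorithm has error at least $HB^2/(512TW)$ with probability at least $3/4$.

*Proof.* **Parameters.** Let $c=1/(10T)$ and $s^2=B^2/(8T)$. Define

$$\lambda_i=\sqrt2\big(c+\alpha_i(\sqrt3-c)\big)<\tfrac12,\qquad\kappa_i=\frac1{1-\lambda_i}\prod_{l>i}\frac{1+\lambda_l}{1-\lambda_l},\qquad Z=\sum_i\frac{\kappa_i}{p_i}.$$

Since $\log\frac{1+\lambda}{1-\lambda}\le2.2\lambda$ on $[0,\frac12]$, we have $1\le Z\le2W$. Put

$$\nu=\frac H{8Z},\qquad\ell_i=\frac{s\kappa_i}{p_iZ},\qquad s_i=s+\sum_{l>i}\ell_l.$$

Then $\sum_i\ell_i=s$, so $s_i\in[s,2s]$.

**The loss.** Let $g_i(x)=\ell_i^2\chi_{C_{w_i}}(y_i/\ell_i)$ and $h_i(x)=\ell_i^2\chi_{C'_{w_i}}(y_i/\ell_i)$. Define

$$f(x;z)=\frac H4\sum_{i=1}^T\big[\mathbf 1_{S_i}(z)g_i+\alpha_ip_i(h_i-g_i)\big]+\frac\nu2\|x^{(T)}\|^2-\nu s\kappa_1(1+\lambda_1)\langle v_0,x\rangle.\tag{7}$$

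By Lemma C.3, each bracket is convex, and so is $h_i$ minus the bracket. Each bracket is therefore 1-smooth in its two blocks. Every block occurs in at most two brackets and $\nu\le H/8$, so $f$ is convex and $H$-smooth.

**The minimizer.** Let $x^\star=\sum_{i=0}^Ts_iv_i$, which has norm at most $B$. At this point,

$$\langle w_i,y_i/\ell_i\rangle\ge3/\sqrt2>\sqrt3,\qquad(y_i/\ell_i)^\perp=(v_{i-1}-v_i)/2.$$

So $y_i/\ell_i$ lies in both face regions. The contribution of link $i$ to $\nabla F(x^\star)$ is then

$$\nu s\kappa_i\big[(1+\lambda_i)v_{i-1}-(1-\lambda_i)v_i\big].$$

We have $\kappa_i(1-\lambda_i)=\kappa_{i+1}(1+\lambda_{i+1})$ and $\kappa_T(1-\lambda_T)=1$. Hence these contributions cancel with each other and with the last two terms of (7). Thus $\nabla F(x^\star)=0$, and

$$F(x)-F(x^\star)\ge\tfrac\nu2\|x^{(T)}-sv_T\|^2.$$

**Progress.** Given $m$ and $i$, let $l>i$ be the first index with $m_l=m$, and put $\pi_m(i)=T$ if there is none. The coefficient of $g_l$ in $F_m$ is zero. At an $i$-blind point,

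$$\langle w_l,y_l\rangle\le\big(\|x^{(l-1)}\|+c\|x^{(l)}\|\big)/\sqrt2\le\tfrac{\sqrt3}2\|y_l\|,$$

and $\langle w_j,y_j\rangle\le c\|y_j\|$ for $j>l$. By Lemma C.3, the oracle there is a function of $x$ and $v_0,\dots,v_{l-1}$. So we may take $\pi_m(i)=l-1$.

This map is idempotent. Starting from $i_0=0$, we get $i_R\le R(M-1)<T$. By Lemma C.1, with probability at least $3/4$ the output has $\langle v_T,\hat x\rangle\le c\|\hat x^{(T)}\|$. Its error is then at least $\frac\nu2(1-c^2)s^2\ge HB^2/(512TW)$. ∎

**Theorem C.5.** For all $K$ and $\varepsilon\le1/8$,

$$R_K^\star(\varepsilon)\ge\frac{I(\varepsilon)}{528M}-\log_4\frac1\varepsilon.$$

*Proof.* Define

$$u_j=4^{-j},\qquad r_j=r(u_j),\qquad\Gamma_j=\sum_{l=0}^jr_l,\qquad\varepsilon_j=\frac{r_ju_j}{8\Gamma_j}.$$

Let $J$ be the largest index with $\varepsilon_J\ge\varepsilon$. It exists because $\varepsilon_0=1/8$ and $\varepsilon_j\le u_j/8$. The latter bound also gives $J+1\le\log_4(1/\varepsilon)$.

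**The chain.** For $j=0,\dots,J$ in order, append $Mn_j$ links, where $n_j=\lfloor r_j/(24M)\rfloor$. Choose their sets by Lemma A.1(d) with $\gamma=r_j$. If $n_j\ge1$ then $r_j\ge48$, and Lemma A.1(a) gives $p_i\ge r_j^2u_j$ and $\alpha_i\le1/r_j$.

Each level thus contributes at most $1/24$ to $\sum_i\alpha_i$. Lemma A.1(b) gives $r_ju_j\ge2^{J-j}r_Ju_J$. Using $e^{1/4}<4/3$,

$$W\le\sum_{j=0}^J\frac{(4/3)^{J-j+1}}{24r_ju_j}\le\frac1{6r_Ju_J},\qquad T\le\frac{\Gamma_J}{24}.$$

If $\sum_jn_j\ge1$, apply Lemma C.4 with $R=\sum_jn_j$. Even with its probability lowered to $1/2$, the expected error is at least $HB^2/(1024TW)>\varepsilon_JHB^2$. In every case, therefore,

$$R^\star_K(\varepsilon)\ge\sum_jn_j\ge\frac{\Gamma_J}{24M}-(J+1).$$

**Comparison with the integral.** Split $I(\varepsilon)$ at $u_{J+1}$. By Lemma A.1(b) and $\varepsilon>\varepsilon_{J+1}$,

$$I(\varepsilon)\le\Gamma_{J+1}\log4+2r_{J+1}\sqrt{u_{J+1}/\varepsilon}\le(\log4+2\sqrt8)\,\Gamma_{J+1}\le22\,\Gamma_J,$$

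where the last step uses $\Gamma_{J+1}\le3\Gamma_J$. ∎

### C.4 Proofs of Theorem 1 and Corollary 2

Theorem B.2 is the upper bound in Theorem 1. Theorem C.2 gives $R_K^\star(\varepsilon)\ge\sqrt{\psi_K/\varepsilon}/(256M)-1$. Averaging this with Theorem C.5 gives the lower bound.

By Lemma A.1(c), $I(\varepsilon)\le\gamma_K\log(1/\varepsilon)+2\sqrt{\psi_K/\varepsilon}$. Together with Theorems B.2 and C.2, this proves the first claim of Corollary 2. Finally, $\Psi(\infty)\le\psi_K\le\Psi(\gamma)+\gamma/K^2$ for every $\gamma$. Hence $\psi_K\to\Psi(\infty)=\min_m\bar{\mathcal D}(\rho_m=0)$, which proves the second claim. ∎

## D Proof of Theorem 5

**Part 1.** Run the method of Theorem B.2 with accuracy $\varepsilon/4$ and $K_0=\lceil\varepsilon^{-1/2}\rceil$. Lemma A.1(c) with $\gamma=r(\varepsilon)$ gives $\psi_{K_0}\le2r(\varepsilon)^2\varepsilon$, so this takes $O(MI(\varepsilon))$ rounds.

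Given the random indices that end the phases, each query point and the output are fixed linear combinations of earlier gradients. Replace every gradient by an average of $b$ fresh samples. The gradients $\nabla F_m$ are $H$-Lipschitz, so induction over the finitely many queries shows that the new output satisfies $\mathbb E\|\hat x'-\hat x\|^2\le C''\sigma^2/b$. Here $C''$ is independent of $\sigma$, $b$, $d$, and the loss. Smoothness gives

$$F(\hat x')-F(x^\star)\le2[F(\hat x)-F(x^\star)]+H\|\hat x'-\hat x\|^2.$$

So $b=O(1+\sigma^2)$ and $K=bK_0$ suffice.

**Part 2.** Take the loss (7) chosen in Theorem C.5, with the smallest $d_0$ allowed by Lemma C.1. Its dimension is $d=O(\log(2K))$ as $K$ varies. Since $\|\nabla g_i\|\le\ell_i$, the deviation $V=\nabla f(x;z)-\nabla F_m(x)$ has norm at most $HB$.

Add the linear term $\varsigma\langle\xi,x\rangle$ to the loss, where $\xi\sim\mathcal N(0,\mathrm{Id})$ is generated from the appended variable and $d\varsigma^2=\sigma^2-H^2B^2$. The objectives are unchanged and the variance is at most $\sigma^2$.

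Compare one response with $\mathcal N(\nabla F_m(x),\varsigma^2\mathrm{Id})$, which an exact-oracle algorithm can simulate. Let $V'$ be an independent copy of $V$. For $\varsigma\ge HB$, the $\chi^2$-divergence of the response from this Gaussian is

$$\mathbb E\exp(\langle V,V'\rangle/\varsigma^2)-1\le(HB/\varsigma)^4,$$

because $\mathbb EV=0$ and $e^t\le1+t+t^2$ on $[-1,1]$.

By the chain rule, the KL divergence between the two runs is at most

$$MKR\,(HB/\varsigma)^4=O\big(K\log^2(2K)/\sigma^4\big)\to0.$$

By Pinsker's inequality, the bad event of Lemma C.4 has probability at least $1/2$ for large $\sigma$. This is all that the proof of Theorem C.5 uses. ∎

## E Calculations for Table 1

Let $Q_0,Q_1,Q_2$ be mutually singular distributions. The first row takes $\mathcal D_m=(1-p)Q_0+pQ_m$. The second takes $\mathcal D_m=s(Q_1+Q_2)/2+(1-s)Q_m$. Their profiles follow directly from the definition. They give $r(u)\cong\max\{1,\sqrt{p/u}\}$ and $r(u)\cong\min\{1/s,u^{-1/2}\}$, respectively.

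For the other rows, use

$$\tfrac12\bar{\mathcal D}\big(\rho_m\le\tfrac1{2\gamma}\big)\le\Psi_m(\gamma)\le\bar{\mathcal D}\big(\rho_m\le\tfrac1\gamma\big).$$

In the third row, each class is divided between the machines in Dirichlet proportions. We take the limit of many equally likely classes, in which $\rho_m/2\sim\mathrm{Beta}(a,a)$ under $\bar{\mathcal D}$. Then $\Psi(\gamma)\cong_a\gamma^{-a}$, so $\gamma_K\cong_aK^{2/(1+a)}$ and $r(u)\cong_au^{-1/(2+a)}$.

In the fourth row, the log-likelihood ratio is Gaussian with variance $\Delta^2$ under each $\mathcal D_m$. Hence $\log\Psi(\gamma)\sim-\log^2\gamma/(2\Delta^2)$. This gives $\log\gamma_K\sim2\Delta\sqrt{\log K}$ and $\log r(u)\sim\Delta\sqrt{2\log(1/u)}$.

Integrating $r(u)/u$ gives the last column.

## References

1. K. K. Patel, R. Islamov, S. U. Stich, A. Lucchi, E. Gorbunov, L. Wang. What's in a smoothness constant? Tighter rates for Local SGD with bounded second-order heterogeneity. arXiv:2607.14731, 2026.
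2. B. Woodworth, B. Bullins, O. Shamir, N. Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. COLT, 2021.
3. Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.
4. O. Shamir, N. Srebro, T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. ICML, 2014.
5. D. Kovalev, A. Beznosikov, E. Borodich, A. Gasnikov, G. Scutari. Optimal gradient sliding and its application to distributed optimization under similarity. NeurIPS, 2022.
6. X. Jiang, A. Rodomanov, S. U. Stich. Stabilized proximal-point methods for federated optimization. NeurIPS, 2024.
7. Z. Tovmasyan, S. Hanzely, E. Shulgin, P. Richtárik, S. U. Stich. SCAFFOLD under Hessian similarity: sharp convergence rates. arXiv:2610.35663, 2026.
8. H. Lu, R. Freund, Y. Nesterov. Relatively smooth convex optimization by first-order methods, and applications. SIAM J. Optim., 2018.
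9. H. Hendrikx, L. Xiao, S. Bubeck, F. Bach, L. Massoulié. Statistically preconditioned accelerated gradient method for distributed optimization. ICML, 2020.
10. R.-A. Dragomir, A. Taylor, A. d'Aspremont, J. Bolte. Optimal complexity and certification of Bregman first-order methods. Math. Program., 2022.
11. J. M. Aguirre, D. M. Ostrovskii. Entropy-smooth convex optimization cannot be accelerated. arXiv:2607.27476, 2026.
12. X.-T. Yuan, P. Li. On convergence of distributed approximate Newton methods: globalization, sharper bounds and beyond. JMLR, 2020.
13. F. Alvarez, H. Attouch, J. Bolte, P. Redont. A second-order gradient-like dissipative dynamical system with Hessian-driven damping. J. Math. Pures Appl., 2002.
14. L. D. Popov. A modification of the Arrow–Hurwicz method for search of saddle points. Math. Notes, 1980.
15. R. Monteiro, B. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. SIAM J. Optim., 2013.
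16. Y. Chen, G. Lan, Y. Ouyang. Accelerated schemes for a class of variational inequalities. Math. Program., 2017.
17. D. Kim, J. Fessler. Optimizing the efficiency of first-order methods for decreasing the gradient of smooth convex functions. J. Optim. Theory Appl., 2021.
18. Y. Nesterov, A. Gasnikov, S. Guminov, P. Dvurechensky. Primal-dual accelerated gradient methods with small-dimensional relaxation oracle. Optim. Methods Softw., 2021.
19. B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.
20. Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program., 2020.
21. I. Sason, S. Verdú. $f$-divergence inequalities. IEEE Trans. Inf. Theory, 2016.
22. M. Yurochkin et al. Bayesian nonparametric federated learning of neural networks. ICML, 2019.
23. S. P. Karimireddy et al. SCAFFOLD: stochastic controlled averaging for federated learning. ICML, 2020.
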